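# Minimax estimation in deconvolution with weighted noise: a short proof of a corrected form of Ermakov's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely differentiable signal is observed after convolution, in a stationary Gaussian noise multiplied by a weight $\epsilon h$. The main theorem of Ermakov (2008) gives the exact asymptotics of the minimax $L_2$-risk in this model. We show that the theorem is false as printed, and we give a short proof of a corrected version by the scalar van Trees inequality. The corrected version adds three regularity conditions and two restrictions on tails: the Fourier transform of the kernel decays subexponentially, and $h$ does not decay too fast. Both restrictions are automatic when the smoothness exponent $\beta$ is below one. Under the regularity conditions the first restriction is necessary, and for $\beta>1$ the exponent in the second is sharp.

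## 1. Introduction and main results

### 1.1. Introduction

Let a real signal $x$ be observed through the process
$$Y(t)=(a*x)(t)+\epsilon h(t)\zeta(t),\qquad t\in\mathbb R. \tag{1}$$
The kernel $a$ and the weight $h$ are known, and $\epsilon\to0$. The process $\zeta$ is centred, stationary and Gaussian. Its spectral density $R$ is even and locally integrable; if $R\notin L_1$, then $\zeta$ is a generalized process.

Ermakov studied this model for signals of finite smoothness [7] and for supersmooth signals [8]. Related results on deconvolving a supersmooth density are in [3,4]. Theorem 1.1 of [8] concerns signals smoother than the kernel. It asserts that three linear filters are asymptotically minimax and that the risk depends on $h$ only through its $L_2$-norm.

That theorem cannot be proved exactly as printed: its hypotheses allow the minimax risk to be zero (Example 1). The weight correlates the noise at different frequencies, so frequencies carrying almost no signal can be used to cancel noise elsewhere. We prove all conclusions of the theorem under the additional conditions C1–C3, T1, T2 below, and we show that C3, T1 and T2 cannot be omitted.

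The lower bound in [8] uses a conditioned Gaussian prior, a comparison lemma modelled on [7], an operator equation for the Bayes estimator, and trace estimates for a discretization of that equation. None of these is needed here. Our prior is supported in the signal class, and the error at each frequency is bounded through two one-parameter problems. The three upper bounds follow from a single computation.

The use of the van Trees inequality for exact minimax constants is well established [11,12,14]. In particular, it has been applied separately to real and imaginary parts of Fourier transforms (see [5]). The point specific to (1) is the choice of a very smooth window close to $h^2$. A change in the behaviour of deconvolution estimators at exponentially decaying Fourier transforms was noticed, for the pointwise variance, in [9] (see also [4]). For kernels of finite smoothness, our critical decay of $h$ corresponds to the conjugate exponents in the uncertainty principle (see [13]).

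We write $Z(\omega)=\int e^{2\pi i\omega t}z(t)\,dt$ for the Fourier transform of $z$, $\hat Y$ for that of $Y$, and $\|\cdot\|$ for the $L_2$-norm. The letters $c,C$ denote positive constants. Regular variation is always meant at $+\infty$. The conditions of [8] on the kernel and the noise are as follows.

**A0.** $A$ is even and positive.

**A1.** $\int_0^\infty A^{-2}R\,d\omega=\infty$.

**A2.** $A$ varies regularly with index $-\gamma<0$.

**A3.** $A$ is Lipschitz.

**A4.** $|\ln A|$ varies regularly with index $\gamma>0$.

**R.** $R$ varies regularly with index $-\alpha<0$.

### 1.2. Main results. Minimax estimation

Put
$$Q=\{x\in L_2:\|BX\|<1\},\qquad \rho_\epsilon(x^*)=\sup_{x\in Q}E\|x^*-x\|^2,\qquad \rho_\epsilon=\inf_{x^*}\rho_\epsilon(x^*),$$
where $x^*$ ranges over all estimators. The remaining conditions of [8] concern $B$, $h$ and a Tikhonov penalty $M$.

**B.** $B$ is even and positive, and $\ln B$ varies regularly with index $\beta>0$.

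**H1.** $H$ is even, $H\in L_1\cap L_2$, and $h>0$ everywhere.

**H2.** $H^2(\omega)\omega^{1+\delta}/R(\omega)\to0$ as $\omega\to\infty$, for some $\delta>0$.

**H3.** $\int|th(t)|\,dt<\infty$.

**M1.** $M$ is even, nonnegative and increasing on $\mathbb R_+$.

**M2.** $M/(BA^2)$ is nondecreasing on $\mathbb R_+$.

By the *basic assumptions* we mean the hypotheses of Theorem 1.1 in [8]. These are A0, A3, B, H1–H3 and R, together with either A1 and A2, or A4 with $\gamma<\beta$. Set $\gamma_0=0$ under A2 and $\gamma_0=\gamma$ under A4.

We add three regularity conditions.

**C1.** $B$ is continuous and nondecreasing on $\mathbb R_+$.

**C2.** $1/R$ is locally integrable.

**C3.** Under A4 only: for large $\omega$, the functions $A,B$ are continuously differentiable, and $\omega(\ln A)'/\ln A$ and $\omega(\ln B)'/\ln B$ lie between two positive constants.

Condition C1 makes explicit what is used in the evaluation of the bias in [8, Sect. 2.4]. Condition C2 excludes degenerate noise; it enters only the lower bound, and we do not claim that it is necessary. For C3 see Remark 1.

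The two restrictions on tails are the following.

**T1.** $\ln A(\omega)=o(\omega)$ as $\omega\to\infty$.

**T2.** If $\beta\ge1$, then $h(t)\ge c\exp(-|t|^p)$ for some $p>0$ with $p(\beta-1)<\beta-\gamma_0$.

Both hold automatically if $\beta<1$, and T1 always holds under A2.

Define
$$V(v)=\|h\|^2\int_{-v}^{v}A^{-2}R\,d\omega .$$
Let $w=\omega_{1\epsilon}$ solve $\epsilon^2V(w)=B^{-2}(w)$. Then $w\to\infty$ and $V(w)\to\infty$ as $\epsilon\to0$. As in [8], take any $\omega_\epsilon>w$ such that
$$\omega_\epsilon\sim w,\qquad A(\omega_\epsilon)\sim A(w),\qquad B(w)=o(B(\omega_\epsilon)). \tag{2}$$
The projection, standard minimax and Tikhonov estimators are given by $X_i^*=\lambda_i\hat Y/A$, where
$$\lambda_1=\mathbf 1_{\{|\omega|<\omega_\epsilon\}},\qquad \lambda_2=\Big(1-\frac{B}{B(\omega_\epsilon)}\Big)_+,\qquad \lambda_3=\frac{A^2}{A^2+\alpha_\epsilon M},\quad \alpha_\epsilon=\frac{A^2(\omega_\epsilon)}{M(\omega_\epsilon)} .$$
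We read the constant $\mu_\epsilon$ of [8] as $1/B(\omega_\epsilon)$.

**Theorem 1.1.** *Let the basic assumptions, C1–C3, T1 and T2 hold. Then*
$$\rho_\epsilon\sim\rho_\epsilon(x_1^*)\sim\rho_\epsilon(x_2^*)\sim\epsilon^2\|h\|^2\int\lambda_2A^{-2}R\,d\omega\sim\epsilon^2V(\omega_\epsilon)\sim\epsilon^2V(w). \tag{3}$$
*Under M1 and M2, also $\rho_\epsilon(x_3^*)\sim\rho_\epsilon$.*

**Theorem 1.2.** *Let the basic assumptions, C1 and C3 hold.*

*(a) If T1 fails, then $\liminf_{\epsilon\to0}\rho_\epsilon/(\epsilon^2V(w))<1$.*

*(b) Let T1 hold, and let $h(t)\le C\exp(-|t|^p)$ for some $p>0$ with $p(\beta-1)>\beta-\gamma_0$. Then $\rho_\epsilon=o(\epsilon^2V(w))$. Under A2, moreover, $\rho_\epsilon=0$ for every $\epsilon>0$.*

Weights satisfying neither T2 nor the bound in (b), such as those with the critical exponent, are not treated.

**Example 1.** Let $A=R=(1+\omega^2)^{-1}$, $B=\exp|\omega|^\beta$ and $h=e^{-t^2}$. The basic assumptions and C1–C3 hold for every $\beta>0$. For $\beta<2$ we get $\rho_\epsilon\sim\frac23\|h\|^2\epsilon^2|\ln\epsilon|^{3/\beta}$. For $\beta>2$ we get $\rho_\epsilon=0$, contrary to [8].

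**Example 2.** Keep $R$ and $B$, and let $A=\exp\{-(1+\omega^2)^{\gamma/2}\}$ with $0<\gamma<\beta$, and $h=(1+t^2)^{-2}$. Then (3) holds if and only if $\gamma<1$.

One unjustified step in [8] is inequality (44) there. It bounds the norm of an operator $K_1(K_1+K_2)^{-1}$ by one, which can fail for positive operators that do not commute.

## 2. Proofs of theorems

### 2.1. Proof of lower bound in Theorem 1.1

The prior will make $a*x$ a random trigonometric polynomial multiplied by a window $g$. At frequency $\omega$ it forces a squared error of about $\epsilon^2A^{-2}R\,(\int g)^2/\|g/h\|^2$. The last factor is close to $\|h\|^2$ when $g/h$ is close to $h$.

Let $W^s$ be the Sobolev space with norm $\|(1+|\omega|)^sZ\|$. Besides uniform convergence and Potter's bounds for regularly varying functions [2, Sect. 1.5], we use three classical facts.

**F1** (van Trees inequality [11], for a Gaussian shift). Let $\theta$ have density $\epsilon^{-1}\cos^2(\pi\theta/2\epsilon)$ on $[-\epsilon,\epsilon]$, and let $\theta z+\epsilon\zeta$ be observed. Suppose that the squared Cameron–Martin norm $I=\int|Z|^2/R$ is finite. Then every estimator satisfies $E(\theta^*-\theta)^2\ge\epsilon^2/(I+\pi^2)$.

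**F2** ([10, Ch. IV, Sect. 8]). Let $b,q\in(0,\infty]$ and $1/b+1/q>1$. There is a smooth $g\not\equiv0$ such that
$$|g^{(k)}(t)|\le C_ke^{-c|t|^q}\quad(k\ge0),\qquad |G(\omega)|\le Ce^{-c|\omega|^b}. \tag{4}$$
An infinite exponent means compact support.

**F3** ([1, Thm. 2.87]). If $s>0$, $h\in W^s\cap L_\infty$ is real, and $F$ is smooth with $F(0)=0$, then $F(h)\in W^s$.

The first two lemmas are elementary estimates that do not use T1 or T2. Put $\ell(v)=v$ under A2 and $\ell(v)=v/|\ln A(v)|$ under A4. Then $\ell(v)=v^{1-\gamma_0+o(1)}$, and T1 means $\ell(v)\to\infty$. Under A4, condition A3 forces $\ln A\to-\infty$, so C3 gives, for large $v$,
$$(-\ln A)'\asymp1/\ell(v),\qquad(\ln B)'\asymp v^{-1}\ln B(v)\qquad\text{on }[v/2,2v]. \tag{5}$$
By (5), or by Potter's bounds under A2,
$$A(\omega')\le CA(\omega),\qquad0\le\omega\le\omega'. \tag{6}$$

**Lemma 2.1.** *For large $v$, $\ell=\ell(v)$ and $|\eta|\le1/2$,*
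$$V(v)\ge c\,\ell A^{-2}(v)R(v),\qquad|V(v+\eta\ell)-V(v)|\le C_0|\eta|V(v). \tag{7}$$
*For each fixed such $\eta\neq0$ and all large $v$,*
$$|\ln B(v+\eta\ell)-\ln B(v)|\ge v^{(\beta-\gamma_0)/2}. \tag{8}$$
*Moreover, $V(\omega_\epsilon)\sim V(w)$.*

*Proof.* By regular variation and (5), $A^{-2}R\asymp A^{-2}(v)R(v)$ on $[v-\ell/2,v+\ell/2]$. This gives (7). For the same reasons, the left side of (8) is of order $\ell v^{-1}\ln B(v)=v^{\beta-\gamma_0+o(1)}$. Finally, (2), together with (5) under A4, gives $\omega_\epsilon-w=o(\ell(w))$, and (7) applies. ∎

Fix $s$ by $2s=\alpha+\delta/2$.

**Lemma 2.2.** *Let $\Gamma=R$, or let C2 hold and $\Gamma=1/R$. Suppose $D\ge0$, $\int D(\omega)(1+|\omega|)^{2s}d\omega<\infty$, and $D=o(\Gamma)$ at $\pm\infty$. Then $(D*\Gamma)(\nu)/\Gamma(\nu)\to\int D$ as $\nu\to\infty$.*

*Proof.* Replace $\Gamma$ by $1$ on a large fixed interval $[-K,K]$. This changes $(D*\Gamma)(\nu)$ by at most $C\sup_{|\omega-\nu|\le K}D(\omega)=o(\Gamma(\nu))$. Now $\Gamma(\nu-\omega)/\Gamma(\nu)$ tends to $1$ and is at most $C(1+|\omega|)^{2s}$ by Potter's bounds. Apply dominated convergence. ∎

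We choose the exponents in F2 as follows.

- If $\beta<1$, take $\beta<b<1$ and $q=\infty$.
- If $\beta\ge1$ and $\gamma_0<1$, put $b_0=1+(\beta-1)/(1-\gamma_0)$. Condition T2 says $1/b_0+1/p>1$. Take finite $b>b_0$ and $q>p$ with $1/b+1/q>1$.
- If $\gamma_0=1$, condition T2 says $p<1$. Take $b=\infty$ and $p<q<1$.

By T1 there are no other cases.

**Lemma 2.3.** *For every $\eta>0$ there is a real even $g$ satisfying (4) such that $u=g/h\in L_1\cap W^s$ and $G^2(0)>(1-\eta)\|h\|^2\|u\|^2$.*

*Proof.* By H1 and H2, $h$ is even, continuous, bounded and belongs to $W^s$. Let $g$ satisfy (4). The choice of $q$ gives $g/h\in L_1$. We check that $g/h\in W^s$.

The map $F\mapsto F(h)$ in F3 is linear, so the closed graph theorem gives $\|F(h)\|_{W^s}\le C\|F\|_{C^N[0,\max h]}$ for some $N$. Fix a smooth $F$ with $F(0)=0$ and $F(y)=1/y$ for $y\ge1$. Put $m_n=\min(1,\min_{|t-n|\le1}h)$. The function $m_n^{-1}F(h/m_n)$ equals $1/h$ on $[n-1,n+1]$ and has $W^s$-norm at most $Cm_n^{-N-1}$. With a smooth partition of unity by translates $\psi_n$ supported in these intervals,
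$$g/h=\sum_{n\in\mathbb Z}(\psi_ng)\,m_n^{-1}F(h/m_n).$$
If $q=\infty$, the sum is finite. Otherwise its $n$th term has $W^s$-norm at most $C\exp(C|n|^p-c|n|^q)$, by T2 and (4). In both cases $g/h\in W^s$.

The functions satisfying (4), with constants depending on the function, form a linear space invariant under shifts, modulations, reflection and conjugation. By F2 it contains some $g_0\not\equiv0$. If $z\in L_2$ is orthogonal to all the quotients $g/h$, then the integrable function $\bar z\,g_0(\cdot-\tau)/h$ has zero Fourier transform for every $\tau$. Hence $z=0$, and the quotients are dense in $L_2$.

We can therefore let $u=g/h$ tend to $h$ in $L_2$. Passing to real and even parts preserves this convergence. Then $G^2(0)/\|u\|^2=(\int uh)^2/\|u\|^2\to\|h\|^2$. ∎

Fix $0<\eta<1/6$ and such a window $g$. Write $\ell=\ell(w)$.

**Lemma 2.4.** *For small $\epsilon$ and all $|\nu|\le w-2\eta\ell$,*
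$$\epsilon\,\|BA^{-1}G(\cdot-\nu)\|\le\exp(-w^c).$$

*Proof.* Put $\Lambda=\ln(B/A)$. The definition of $w$ and (7) give $\epsilon\le w^Ce^{-\Lambda(w)}$. Since $G\in L_1$, it suffices to prove, for all $\omega$,
$$e^{\Lambda(\omega)-\Lambda(w)}|G(\omega-\nu)|^{1/2}\le C\exp(-w^c). \tag{9}$$
For $|\omega|\le w-\eta\ell$ this follows from (6) and (8).

For the other $\omega$, the number $d=|\omega-\nu|$ satisfies $d\ge\eta\ell$ and $|\omega|\le w+d$. If $b=\infty$, then $G(\omega-\nu)=0$, because $\ell\to\infty$. Let $b<\infty$. For every $\kappa>0$,
$$\Lambda(\omega)-\Lambda(w)\le C+\Lambda(w+d)-\Lambda(w)\le C+Cd\,(w+d)^{\beta-1+\kappa}. \tag{10}$$
The first inequality uses (6) and C1. The second follows from $d\ge\eta w$ under A2, and by integrating $\Lambda'(v)\le v^{\beta-1+\kappa}$ under A4.

If $\beta<1$, insert $w+d\ge d$ in (10). If $\beta\ge1$, insert $w+d\le2d^{1/(1-\gamma_0)+\kappa}$. For small $\kappa$, the right side of (10) is then $o(d^b)$ by the choice of $b$. Now (4) and $d\ge w^{1-\gamma_0+o(1)}$ give (9). ∎

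*The prior.* Fix $\Delta>0$ such that $G^2\ge(1-\eta)\|h\|^2\|u\|^2$ on $[-\Delta,\Delta]$. Put $\nu_j=j\Delta$ and $n=\lfloor(w-2\eta\ell)/\Delta\rfloor$. Define $x$ by
$$(a*x)(t)=g(t)\sum_{j=1}^n\big(\theta_j^+\cos2\pi\nu_jt+\theta_j^-\sin2\pi\nu_jt\big),$$
where the $\theta_j^\pm$ are independent and have the density in F1. Since $G$ is real,
$$X(\omega)=\sum_{j=1}^n\big(\theta_j^+k_j^+(\omega)+i\theta_j^-k_j^-(\omega)\big),\qquad k_j^\pm(\omega)=\frac{G(\omega-\nu_j)\pm G(\omega+\nu_j)}{2A(\omega)}\in\mathbb R.$$
By Lemma 2.4 and the triangle inequality, $\|BX\|\le2n\exp(-w^c)<1$ for small $\epsilon$. Thus every realization lies in $Q$.

*One frequency.* Take any estimator $x^*$, which we may assume real, and let $\omega\in(\nu_j-\Delta,\nu_j]$. Condition on all coefficients except $\theta_j^+$. Up to known terms, $\operatorname{Re}X(\omega)$ equals $k_j^+(\omega)\theta_j^+$, and $Y$ is $h$ times the process $\theta_j^+u(t)\cos2\pi\nu_jt+\epsilon\zeta(t)$. So F1 applies. The same holds for $\operatorname{Im}X(\omega)$ and $\theta_j^-$. Averaging over the other coefficients, we get
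$$E|X^*(\omega)-X(\omega)|^2\ge\sum_\pm\frac{\epsilon^2k_j^\pm(\omega)^2}{I_j^\pm+\pi^2},\qquad I_j^\pm=\int\frac{(U(v-\nu_j)\pm U(v+\nu_j))^2}{4R(v)}\,dv .$$
We have $I_j^++I_j^-=(U^2*R^{-1})(\nu_j)$. The inequality $1/y+1/y'\ge4/(y+y')$ therefore gives
$$E|X^*(\omega)-X(\omega)|^2\ge\frac{\epsilon^2}{A^2(\omega)}\cdot\frac{(|G(\omega-\nu_j)|-|G(\omega+\nu_j)|)^2}{(U^2*R^{-1})(\nu_j)+2\pi^2}. \tag{11}$$

Lemma 2.2 applies to $D=U^2$, because $u\in W^s$, $U$ is bounded and $1/R\to\infty$. So the last denominator in (11) is equivalent to $\|u\|^2/R(\omega)$ as $\omega\to\infty$. Also $G(\omega+\nu_j)\to0$. Hence the right side of (11) is at least $(1-2\eta)\epsilon^2\|h\|^2A^{-2}(\omega)R(\omega)$ for $\omega_0\le\omega\le n\Delta$, with $\omega_0$ independent of $\epsilon$.

*Integration.* By T1, $n\Delta\ge w-3\eta\ell$ for small $\epsilon$. Since the prior is supported in $Q$, Plancherel's formula and (7) give
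$$\rho_\epsilon\ge(1-2\eta)\,\epsilon^2\big(V(w-3\eta\ell)-V(\omega_0)\big)\ge(1-2\eta)(1-3C_0\eta-o(1))\,\epsilon^2V(w).$$
As $\eta$ is arbitrary, $\rho_\epsilon\ge(1-o(1))\epsilon^2V(w)$. ∎

### 2.2. Proof of Theorem 1.1. Upper bound

For $z\in L_1\cap L_2$, the Fourier transform of $z\zeta$ has variance function $S_z=|Z|^2*R$. Since $R\in L_1+L_\infty$,
$$\sup S_z\le C\big(\|z\|_{L_1}^2+\|z\|^2\big). \tag{12}$$
Thus $S_h$ is bounded, by H1 and H3. By H2 and Lemma 2.2, $S_h\sim\|h\|^2R$. The estimator $X^*=\lambda\hat Y/A$ has risk
$$\rho_\epsilon(x^*)=\operatorname*{ess\,sup}\frac{|1-\lambda|^2}{B^2}+\epsilon^2\int|\lambda|^2A^{-2}S_h\,d\omega. \tag{13}$$

All three filters satisfy
$$0\le1-\lambda\le B/B(\omega_\epsilon),\qquad0\le\lambda\le B(\omega_\epsilon)/B. \tag{14}$$
For $\lambda_1,\lambda_2$ this follows from C1. Write $\lambda_3=1/(1+m)$ with $m=\alpha_\epsilon M/A^2$. By M2 and $m(\omega_\epsilon)=1$, we have $m\le B/B(\omega_\epsilon)$ for $|\omega|\le\omega_\epsilon$ and the reverse inequality elsewhere. This gives (14) for $\lambda_3$. Consequently
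$$\rho_\epsilon(x_i^*)\le B^{-2}(\omega_\epsilon)+(1+o(1))\,\epsilon^2\Big(V(\omega_\epsilon)+\int_{\omega_\epsilon}^\infty\frac{B^2(\omega_\epsilon)}{B^2}\,dV\Big).$$

The first term is $o(\epsilon^2V(w))$ by (2). To bound the integral, fix a small $\eta>0$ and put $v_0=\omega_\epsilon$, $v_{k+1}=v_k+\eta\ell(v_k)$. For small $\epsilon$, (8) gives $B(v_{k+1})\ge2B(v_k)$ for all $k$. By (7), the integral is at most
$$\sum_{k\ge0}4^{-k}C_0\eta(1+C_0\eta)^kV(\omega_\epsilon)\le2C_0\eta V(\omega_\epsilon).$$
Since $V(\omega_\epsilon)\sim V(w)$, we get $\rho_\epsilon(x_i^*)\le(1+o(1))\epsilon^2V(w)$.

Finally, $\|h\|^2\int\lambda_2A^{-2}R$ lies between $(1-B(w)/B(\omega_\epsilon))V(w)$ and $V(\omega_\epsilon)$. This proves Theorem 1.1. ∎

### 2.3. Proof of Theorem 1.2

Let $P(t)=\sum_kc_ke^{2\pi i\tau_kt}$ be a finite sum with all $\tau_k\ge L>0$, and let $0\le v<v'$. Define a real estimator by
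$$A(\omega)X^*(\omega)=\begin{cases}\hat Y(\omega),&0\le\omega<v,\\ \hat Y(\omega)-\sum_kc_k\hat Y(\omega+\tau_k),&v\le\omega<v',\\ 0,&\omega\ge v'.\end{cases}$$
On $[v,v')$ the noise in this expression is the Fourier transform of $\epsilon(1-P)h\zeta$. By (6), the bias of $X^*$ there is at most $C\sum_k|c_k||X(\omega+\tau_k)|$. Hence
$$\rho_\epsilon\le2\epsilon^2\int_0^v\frac{S_h}{A^2}+2\epsilon^2\int_v^{v'}\frac{S_{(1-P)h}}{A^2}+\frac{C(\sum|c_k|)^2}{B^2(v+L)}+\frac1{B^2(v')}. \tag{15}$$

Under A4 we also need, for large $v$,
$$V(v-d)\le e^{-cd/\ell(v)}V(v),\qquad0\le d\le v/2. \tag{16}$$
To see this, put $V'=2\|h\|^2A^{-2}R$. By (5), $V'(\omega)\le CV'(v)e^{-c(v-\omega)/\ell(v)}$ on $[v/2,v]$. By (6) and A4, $V(v/2)\le CvA^{-2}(v/2)=o(\ell(v)V'(v))$. Thus $V\le C\ell V'$, and integrating $(\ln V)'$ gives (16).

*Part (a).* Fix $\tau>0$ so small that $P=e^{2\pi i\tau t}$ satisfies $\|(1-P)h\|^2\le\|h\|^2/2$. Take $L=\tau$, $v=\omega_\epsilon-\tau$ and $v'=\omega_\epsilon$. Lemma 2.2, applied to $|H(\omega)-H(\omega+\tau)|^2$, turns (15) into
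$$\rho_\epsilon\le\tfrac12\epsilon^2\big(V(\omega_\epsilon)+V(\omega_\epsilon-\tau)\big)+o(\epsilon^2V(\omega_\epsilon)). \tag{17}$$
If T1 fails, then A4 holds and $\ell$ is bounded along a sequence tending to infinity. Every large number is the value of $w$ for some $\epsilon$, and $\ell(\omega_\epsilon)\sim\ell(w)$. So (16), (17) and Lemma 2.1 prove (a).

*Part (b).* Here $\beta>1$, $p>1$ and $(p-1)(\beta-1)>1-\gamma_0$. Let $L,T\to\infty$ with $L=o(T^{p-1})$. Put $\tau=1/(16\pi T)$, $n=\lceil L/\tau\rceil\asymp LT$ and $y=e^{2\pi i\tau t}$. We split the binomial expansion of $1=(y+(1-y))^{2n}$, a device familiar from wavelet filters (cf. [6, Ch. 6]), and set
$$P=\sum_{k=n}^{2n}\binom{2n}{k}y^k(1-y)^{2n-k}.$$
The frequencies of $P$ are at least $L$, and $\sum|c_k|\le9^n$. For $|t|\le T$ we have $|1-y|\le1/8$, so the complementary sum satisfies $|1-P|\le4^n8^{-n}=2^{-n}$. For all $t$ we have $|1-P|\le9^n$. Since $n=o(T^p)$, (12) gives
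$$\sup S_{(1-P)h}\le C\big(4^{-n}+81^ne^{-T^p}\big)\le C4^{-n}. \tag{18}$$

Under A2, fix $\epsilon$ and take $v=0$, $v'=L$ and $T=L^r$, where $1/(p-1)<r<\beta-1$. Then (15) gives
$$\rho_\epsilon\le C\epsilon^2L^C4^{-n}+C\,81^nB^{-2}(L).$$
The right side tends to zero as $L\to\infty$, since $n\asymp L^{1+r}=o(\ln B(L))$. Thus $\rho_\epsilon=0$.

Under A4, choose $\kappa$ and $r$ with
$$1-\gamma<\kappa<\min\{1,(p-1)(\beta-1)\},\qquad\kappa/(p-1)<r<\beta-1.$$
Take $L=w^\kappa$, $T=w^r$, $v=w-L/2$ and $v'=\omega_\epsilon$. Each term of (15) is then $o(\epsilon^2V(w))$. For the first, use (16) and $L/\ell(w)\to\infty$. For the second, (18) gives $S_{(1-P)h}=o(R)$ on $[v,v']$. For the third, (5) gives $\ln B(w+L/2)-\ln B(w)\ge Lw^{\beta-1+o(1)}$, which dominates $n$. For the fourth, use (2). ∎

**Remark 1.** Condition C3 cannot be omitted from Theorem 1.1, even when $\gamma<\beta<1$. Let $\varphi$ be even, continuous and piecewise linear, with $\varphi(0)=1$. On $\mathbb R_+$ let its slope be $2^k/k$ on $[2^k,2^k+1]$, $k\ge1$, and $1$ elsewhere. Then $\varphi(\omega)\sim\omega$.

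Take $A=e^{-\varphi^\gamma}$, $B=e^{\varphi^\beta}$, and $R,h$ from Example 2. All hypotheses except C3 hold. Condition (2) is met by $\varphi(\omega_\epsilon)=\varphi(w)+\varphi(w)^r$ with $1-\beta<r<1-\gamma$. Since $A$ decreases on $\mathbb R_+$, (17) remains valid. Along $w=2^k+1/2$ we have $\omega_\epsilon=w+o(1)$ and $V(\omega_\epsilon-\tau)=o(V(\omega_\epsilon))$, so (17) contradicts (3).

## References

[1] H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer (2011).

[2] N.H. Bingham, C.M. Goldie and J.L. Teugels, *Regular Variation*. Cambridge University Press (1987).

[3] C. Butucea, Deconvolution of supersmooth densities with smooth noise. *Canad. J. Statist.* **32** (2004) 181–192.

[4] C. Butucea and A.B. Tsybakov, Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

[5] C. Dalelane, Exact minimax risk for density estimators in non-integer Sobolev classes. arXiv:math/0504383.

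[6] I. Daubechies, *Ten Lectures on Wavelets*. SIAM (1992).

[7] M. Ermakov, Asymptotically minimax and Bayes estimation in a deconvolution problem. *Inverse Problems* **19** (2003) 1339–1359.

[8] M. Ermakov, Minimax and Bayes estimation in deconvolution problem. *ESAIM: PS* **12** (2008) 327–344.

[9] A.J. van Es and H.-W. Uh, Asymptotic normality of nonparametric kernel type deconvolution density estimators: crossing the Cauchy boundary. *J. Nonparametr. Stat.* **16** (2004) 261–277.

[10] I.M. Gelfand and G.E. Shilov, *Generalized Functions*, Vol. 2. Academic Press (1968).

[11] R.D. Gill and B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** (1995) 59–79.

[12] G.K. Golubev and B.Y. Levit, Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** (1996) 357–368.

[13] L. Hörmander, A uniqueness theorem of Beurling for Fourier transform pairs. *Ark. Mat.* **29** (1991) 237–240.

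[14] M. Schipper, Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Math. Methods Statist.* **5** (1996) 253–274.
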